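\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\begin{document}

\title{Approximate Nash equilibria of every order and the critical horizon in a game of heterogeneous spiking neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
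We consider the synchronization game of Bo, Yang and Wang for $n$ heterogeneous spiking neurons and show that it has a critical horizon $T_*$. If $T<T_*$ and $n$ is large, then for every $r\ge0$ we construct affine feedback strategies with Nash error at most $(C/n)^{2r+2}$. They are the partial sums of a series that converges to an exact equilibrium. If $T\ge T_*$, no affine feedback with bounded mean field coefficients has an error that vanishes uniformly over starting times and bounded starting states. We prove that $T_*=\infty$ under an explicit bound on the synaptic strength, with no monotonicity assumption, and that the constant in this bound is optimal. For every synaptic strength, $T_*=\infty$ if the terminal penalty is weak. We also determine which decentralized best responses are asymptotically Nash, which corrects the original construction for heterogeneous neurons.
\end{abstract}

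\section{Introduction}

A large network of neurons can be described by membrane potentials that jump at random spiking times and interact through chemical and electrical synapses (cf.\ \cite{GL13}, \cite{DG15} and \cite{CT20}). Steering such potentials by an external stimulus leads to stochastic control problems, which \cite{FT03} and \cite{ID14} study for a single neuron. \cite{BYW24} formulate a game in which each of $n$ neurons controls its own potential in order to follow the population average. Their main theorem asserts that certain decentralized strategies form an $\epsilon_n$-Nash equilibrium with $\epsilon_n\to0$. It gives no rate.

Approximations of this kind originate in the mean field game (MFG) theory of \cite{HM06} and \cite{LL07}. \cite{BC19} treat controlled jumps, and \cite{DT26} obtain approximation results that are uniform over the players. In linear-quadratic games the usual error is $O(n^{-1/2})$, as in \cite{BS16}, and \cite{HY21} reach $O(1/n)$ for identical players. Exact feedback equilibria have been studied as well. \cite{CFS15} solve a Brownian game of identical players with the cost used here, and \cite{S19} extends it to groups of players. \cite{HZ20} and \cite{HY21} rescale the Riccati system of a symmetric game and show that it is solvable with uniform bounds exactly when a limiting Riccati system is solvable. \cite{CDLL19} compare the Nash system with the master equation in the monotone case. Nonsymmetric linear-quadratic Nash systems are analyzed by \cite{CR24}, and \cite{R26} bounds them uniformly in time under strong displacement monotonicity. The synchronization cost lacks that property, since it is invariant under a common shift of the potentials.

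In this paper, we replace the error $o(1)$ of \cite{BYW24} by $(C/n)^{2r+2}$ for every $r\ge0$, and we identify the horizons on which this can be done from every starting point with bounded affine feedback. They are those below a critical horizon $T_*$ (Theorem \ref{thm:main}). Each neuron uses its own potential and one weighted average of all the potentials, and $C$ may depend on $T$.

The main difficulty is to decide when $T_*=\infty$. Heterogeneity makes the consistency condition an infinite-dimensional forward--backward problem, and the spikes act as multiplicative noise. We show that, under an explicit bound on the slope $k$ of the connection function, the best response map contracts a weighted total variation norm by a factor independent of $T$. The bound holds for every population if $k\le1$, and also if $k<2$ and a spike removes at most a fraction $2-k$ of the potential. A separate positivity argument covers every $k$ when the terminal penalty is weak (Theorem \ref{thm:global}). On the other hand, for each $k>2$ we construct a population of three types with $T_*<\infty$ (Proposition \ref{prop:example}).

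We also show that the decentralized best responses to a given flow are asymptotically Nash if and only if the flow satisfies the consistency condition of the whole population (Theorem \ref{thm:dec}). The December 2024 version of \cite{BYW24} instead averages equilibria computed type by type, and its main theorem can fail for that reason (Remark \ref{rem:source}).

Several of our tools have precedents. The scaling of the Riccati coefficients and the perturbation from $n=\infty$ follow \cite{HZ20}. Estimating the Nash error through the Riccati equation of the deviating player follows \cite{HY21}. The leading term of our series is the master equation feedback of \cite{CDLL19}, and finite expansions in $1/n$ for uncontrolled particle systems appear in \cite{CST22}. \cite{YAB26} use exponential weights to obtain horizon-independent contractions in discounted regularized games.

Section \ref{sec:model} describes the game. Section \ref{sec:mfe} treats the mean field equilibrium and the critical horizon, and Section \ref{sec:nash} the approximate Nash equilibria. Auxiliary proofs are given in Appendix \ref{sec:app}.

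\section{The Model}\label{sec:model}

Let $N^1,\dots,N^n$ be independent Poisson random measures on $[0,T]\times[0,1]$ with intensity $dt\,\nu(dz)$, defined on a filtered probability space satisfying the usual conditions. Put $\nu_j:=\int z^j\nu(dz)$ and assume $\nu_0<\infty$ and $\nu_1>0$. Following \cite{BYW24}, the potential of neuron $i$ starts from $U_0^i=u_i$ and obeys
\begin{equation}\label{eq:dyn}
dU_t^i=\big[-a_i(U_t^i-\bar U_t)+c_i\theta_t^i\big]dt-\int_0^1zU_{t-}^iN^i(dt,dz)+\frac1n\sum_{j\ne i}\int_0^1\phi(zU_{t-}^j)N^j(dt,dz).
\end{equation}
Here $\bar x:=\frac1n\sum_{j=1}^nx_j$, and $\phi(x)=kx+\ell$ with $k,\ell>0$. Since $\ell>0$, the last term requires $\nu_0<\infty$. The types $p_i=(u_i,a_i,c_i)$ lie in a compact set $\cO\subset(0,\infty)^3$. Starting from $U_t=x$, neuron $i$ minimizes
\[
J_i(t,x;\boldsymbol\theta):=\E_{t,x}\Big[\int_t^T\Big((\theta_s^i)^2+\rho\theta_s^i(U_s^i-\bar U_s)+\beta(U_s^i-\bar U_s)^2\Big)ds+\gamma(U_T^i-\bar U_T)^2\Big],
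\]
where $\rho,\beta,\gamma>0$ and $\rho^2<4\beta$.

An \emph{affine profile} $\boldsymbol\theta$ consists of feedback functions $\theta^i(t,x)$ that are affine in $x\in\R^n$, with coefficients continuous in $t$. A deviating neuron may use any process in the set $\mathcal A$ of square-integrable progressively measurable controls, while the others keep their feedback functions. Its possible gain is
\[
\cE_i(t,x;\boldsymbol\theta):=J_i(t,x;\boldsymbol\theta)-\inf_{\theta\in\mathcal A}J_i(t,x;\theta,\boldsymbol\theta^{-i}).
\]

\begin{definition}[Approximate Nash Equilibrium]
An affine profile is an $\epsilon$-Nash equilibrium if $\cE_i(0,(u_j)_{j\le n};\boldsymbol\theta)\le\epsilon$ for all $i$. It is a perfect $\epsilon$-Nash equilibrium if $\cE_i(t,x;\boldsymbol\theta)\le\epsilon(1+|x|_\infty^2)$ for all $i,t,x$.
\end{definition}

As $\cO$ is bounded, the second property implies the first up to a constant factor. We keep the assumption of \cite{BYW24} on the types.

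\begin{assumption}\label{ass}
The measures $\mu_n:=\frac1n\sum_{i=1}^n\delta_{p_i}$ converge weakly to a probability measure $\mu$ on $\cO$. Equivalently, the $1$-Wasserstein distance $\cW_n:=W_1(\mu_n,\mu)$ tends to zero.
\end{assumption}

For $p=(u,a,c)$ we write
\begin{gather*}
q:=\beta-\frac{\rho^2}4,\qquad h:=\ell\nu_0,\qquad d_p:=a+\frac{\rho c}2+\nu_1,\qquad g_p:=a+\frac{\rho c}2+k\nu_1,\\
\kappa:=g_p-d_p=(k-1)\nu_1,\qquad \sigma:=\kappa+\nu_2 .
\end{gather*}
Note that $d_p>\nu_1\ge\nu_2>0$ and $d_p+\sigma>0$. The subscript $i$ stands for $p_i$, and we drop the subscript when the type is fixed. Constants $C$ never depend on $n$ or $i$.

\section{Mean Field Equilibrium}\label{sec:mfe}

In this section, we solve the limiting game and study the horizons on which it is well posed.

Given $m\in\mathcal C_T:=C([0,T];\R)$, a representative neuron of type $p$ controls
\[
dU_t=\big[-a(U_t-m(t))+c\theta_t+k\nu_1m(t)+h\big]dt-\int_0^1zU_{t-}N(dt,dz),\qquad U_0=u,
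\]
and minimizes the cost above with $m$ in place of $\bar U$. Let $U^{m,p}$ be its optimal state.

\begin{definition}[Mean Field Equilibrium]
A flow $m\in\mathcal C_T$ is a mean field equilibrium (MFE) if $m(t)=\int_\cO\E[U_t^{m,p}]\mu(dp)$ for all $t\in[0,T]$.
\end{definition}

\subsection{The best response solution}

Define $A_p$ and $\zeta_p[m]$ by
\begin{align}
A'&=c^2A^2+(2d-\nu_2)A-q,&A(T)&=\gamma,\label{eq:A}\\
\zeta'&=b\zeta+(gA-q)m+hA,&\zeta(T)&=\gamma m(T),\label{eq:zeta}
\end{align}
where $b_p:=d_p+c^2A_p$. The polynomial $y^2-\nu_2(y-d)-d^2-c^2q$ has roots $b_-<d<b_+$ with $b_++b_-=\nu_2$, and \eqref{eq:A} gives
\begin{equation}\label{eq:b}
b'=(b-b_+)(b-b_-),\qquad B^2:=b^2-b'=d^2+c^2q+\nu_2c^2A.
\end{equation}
Hence $b$ exists on $[0,T]$, is constant or strictly monotone, and stays between $d+c^2\gamma$ and $b_+$. In particular $A>0$.

\begin{lemma}\label{lem:br}
The optimal feedback of the representative neuron is
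\begin{equation}\label{eq:br}
\theta^{m,p}(t,x)=-c\big(A_p(t)x-\zeta_p[m](t)\big)-\frac\rho2\big(x-m(t)\big),
\end{equation}
and $M(t)=\E[U_t^{m,p}]$ solves
\begin{equation}\label{eq:M}
M'=-bM+c^2\zeta+gm+h,\qquad M(0)=u.
\end{equation}
\end{lemma}

\begin{proof}
With $\alpha=\theta+\frac\rho2(x-m)$, the HJB equation reads
\[
V_t+\min_\alpha\big\{\alpha^2+(c\alpha-(d-\nu_1)x+gm+h)V_x\big\}+q(x-m)^2+\int_0^1\big(V(t,(1-z)x)-V(t,x)\big)\nu(dz)=0.
\]
For $V=Ax^2-2\zeta x+V_0(t)$, the coefficients of $x^2$ and $x$ give \eqref{eq:A} and \eqref{eq:zeta}, and the constant term determines $V_0$. By It\^o's formula, the cost of $\theta\in\mathcal A$ is $V(0,u)+\E\int_0^T|\theta_t-\theta^{m,p}(t,U_t)|^2dt$. This proves optimality, and taking expectations in the state equation gives \eqref{eq:M}.
\end{proof}

Let $Z_pm$ and $K_pm$ be the solutions of \eqref{eq:zeta} and \eqref{eq:M} when $h=u=0$. They are linear in $m$ and make sense for bounded Borel $m$. Put $E_p(t,s):=\exp(-\int_s^tb_p)$. The change of variable $Y=c^2(Z_pm-AM)$ shows that $M=E_p(\cdot,0)M(0)+K_pm$ is equivalent to the system
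\begin{equation}\label{eq:MY}
\begin{gathered}
M'=-dM+gm+Y,\qquad Y'=dY+c^2q(M-m)+\nu_2c^2AM,\\
Y(T)=c^2\gamma\big(m(T)-M(T)\big).
\end{gathered}
\end{equation}

\subsection{The fixed point problem}

For $\xi\in C(\cO)$, let $\Phi_\mu^\xi(m)$ be the $\mu$-average of the solutions of \eqref{eq:M} with $M(0)=\xi(p)$. Then
\[
\Phi_\mu^\xi(m)=K_\mu m+\int_\cO E_p(\cdot,0)\xi(p)\mu(dp)+\Phi_\mu^0(0),\qquad K_\mu:=\int_\cO K_p\,\mu(dp).
\]
We write $\Phi_\mu$ when $\xi(p)=u$, so that the MFEs are the fixed points of $\Phi_\mu$. The coefficients are smooth in $p$ on the convex hull of $\cO$. Therefore, uniformly over bounded horizons,
\begin{equation}\label{eq:lip}
\|K_{\mu_n}-K_\mu\|\le C\cW_n,\qquad\|\Phi_{\mu_n}(m)-\Phi_\mu(m)\|_\infty\le C\cW_n(1+\|m\|_\infty).
\end{equation}

We call a horizon $T$ \emph{resonant} if $m=K_\mu m$ has a nonzero solution in $\mathcal C_T$. The \emph{critical horizon} $T_*$ is the infimum of the resonant horizons, with $\inf\emptyset=\infty$. It does not depend on $\ell$ or on the initial potentials.

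\begin{proposition}\label{prop:fred}
Every bounded interval contains finitely many resonant horizons. Thus $T_*>0$, and $T_*$ is resonant if it is finite. If $T$ is not resonant, there is a unique MFE. If $T$ is resonant, then $\inf_m\|m-\Phi_\mu^\xi(m)\|_\infty>0$ for a dense set of $\xi\in C(\cO)$.
\end{proposition}

\begin{proof}
The operator $K_\mu$ is bounded from $\mathcal C_T$ to $C^1$, so it is compact on $\mathcal C_T$. Hence $I-K_\mu$ has closed range, and it is onto if and only if it is one-to-one. This settles the nonresonant case.

Rescale time to $[0,1]$ and fix $T_1>0$. As a function of the time to maturity, $A_p$ extends holomorphically to a convex complex neighborhood of $[0,T_1]$ that does not depend on $p$. The rescaled operator is therefore holomorphic in $T$ on this neighborhood, and it vanishes at $T=0$. By the analytic Fredholm theorem \citep{St68}, if $K(\cdot)$ is a holomorphic family of compact operators on a connected open set and $I-K$ is invertible at one point, then it is invertible outside a set with no accumulation point in that open set. This proves the first assertion.

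If $T$ is resonant, choose $f\in\mathcal C_T$ outside the range of $I-K_\mu$. Consider \eqref{eq:zeta} and \eqref{eq:M} for all $p$, with $h=0$ and $m=f+\int M_p\,d\mu$. This is a linear ODE in $C(\cO)^2$, which we solve backward from $M_p(T)=0$, $\zeta_p(T)=\gamma f(T)$. With $\xi_0(p):=M_p(0)$ we get $(I-K_\mu)m=f+\int E_p(\cdot,0)\xi_0\,d\mu$, so the last integral lies outside the range. Consequently $\Phi_\mu^{\xi+s\xi_0}(0)$ lies in the range for at most one $s\in\R$. Since the range is closed, the last assertion follows.
\end{proof}

The next theorem gives conditions that exclude resonance on every horizon.

\begin{theorem}\label{thm:global}
We have $T_*=\infty$ in each of the following cases:
\begin{itemize}
\item[\rm(a)] $\sigma\le\sqrt{d_p^2+c^2q}$ for $\mu$-a.e.\ $p$;
\item[\rm(b)] $c^2\gamma^2+(2d_p-\nu_2)\gamma\le q$ for $\mu$-a.e.\ $p$;
\item[\rm(c)] the pair $(a,c)$ is $\mu$-a.e.\ constant.
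\end{itemize}
Condition {\rm(a)} holds for every $\mu$ if $k\le2-\nu_2/\nu_1$, and in particular if $k\le1$.
\end{theorem}

Case (a) rests on a contraction estimate. For $m\in C^1([0,T])$, define
\[
\|m\|_\sigma:=|m(0)|+\int_0^T\big|(e^{-\sigma t}m(t))'\big|dt .
\]

\begin{lemma}\label{lem:contr}
Let $\sigma\le\sqrt{d^2+c^2q}$ and $\bar b:=\max\{b_+,d+c^2\gamma\}$. Then, for every $T>0$,
\[
\|K_pm\|_\sigma\le\vartheta_p\|m\|_\sigma,\qquad\vartheta_p:=1-\frac{2d-\nu_2}{d-b_-}\cdot\frac{\nu_2}{\bar b+\sigma}<1 .
\]
\end{lemma}

\begin{proof}
Let $m^s(t):=e^{\sigma t}1_{\{t\ge s\}}$, so that $m=m(0)m^0+\int_0^Tm^s\,(e^{-\sigma s}m(s))'ds$. Fix $s\in[0,T)$ and put $M=K_pm^s$, $\zeta=Z_pm^s$ and $v=e^{-\sigma t}M$. Since $v(0)=0$, by Fubini's theorem it suffices to prove $\int_0^T|v'|\le\vartheta_p$.

Because $d+g=2d-\nu_2+\sigma$, equation \eqref{eq:A} shows that $\zeta=Ae^{\sigma t}$ on $[s,T]$. On $[0,s)$ we have $\zeta'=b\zeta$, and hence $\zeta>0$, $M\ge0$ and $M''=B^2M$. The hypothesis and $\sigma>-d$ give $\sigma^2\le B^2$. Thus, on $[0,s)$,
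\[
\big(e^{\sigma t}(M'-\sigma M)\big)'=e^{\sigma t}(B^2-\sigma^2)M\ge0,\qquad M'(0)=c^2\zeta(0)>0 .
\]
So $v'>0$ on $[0,s)$. At time $s$ the derivative $v'$ jumps upward by $g$, whence $v'(s+)>0$. If $s=0$, we have directly $v'(0+)=c^2A(0)+g>0$.

On $[s,T]$, equation \eqref{eq:M} shows that $y:=1-v$ satisfies
\begin{equation}\label{eq:y}
y'=\nu_2-(b+\sigma)y,\qquad y''=-(b+\sigma)y'-b'y,\qquad y'(s+)<0 .
\end{equation}
The first and third relations give $y(s)>y_0:=\nu_2/(\bar b+\sigma)$, and then $y\ge y_0$ on $[s,T]$. Put
\[
\Lambda:=\frac{b_+-b_-}{d-b_-}=2-\frac{2d-\nu_2}{d-b_-}\in(1,2),
\]
so that $\vartheta_p=1-(2-\Lambda)y_0$. If $y'\le0$ throughout, then $\int_0^T|v'|=1-y(T)\le1-y_0\le\vartheta_p$. By \eqref{eq:y}, this is always so when $b'\ge0$.

In the remaining case $b'<0$, and \eqref{eq:y} shows that $y'$ changes sign exactly once, at a time $t_0$ where $y(t_0)=\nu_2/\omega_0$ with $\omega_0:=b(t_0)+\sigma$. Now $d<b<b_+$, and \eqref{eq:b} yields
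\[
\int_t^T(b_+-b)=\log\frac{b(t)-b_-}{b(T)-b_-}\le\log\Lambda .
\]
It follows that $\exp(-\int_t^T(b+\sigma))\le\Lambda e^{-\omega_0(T-t)}$. Variation of constants gives
\[
y(T)\le\Lambda\Big(y(t_0)e^{-\omega_0(T-t_0)}+\nu_2\int_{t_0}^Te^{-\omega_0(T-t)}dt\Big)=\Lambda y(t_0).
\]
Therefore $\int_0^T|v'|=1-2y(t_0)+y(T)\le1-(2-\Lambda)y_0=\vartheta_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
A solution of $m=K_\mu m$ is $C^1$ and has $m(0)=0$. We show in each case that it vanishes.

(a) Lemma \ref{lem:contr} gives $\|m\|_\sigma\le\|m\|_\sigma\int\vartheta_p\,d\mu$, so $m=0$. If $k\le2-\nu_2/\nu_1$, then $\sigma\le\nu_1<d_p$ for every $p$.

(b) The hypothesis means that $b_p'\le0$, and by (a) we may assume $\sigma>0$. For arbitrary $(\omega,\lambda)\in\mathcal C_T\times\R$, set
\begin{equation}\label{eq:back}
m(t)=\lambda e^{-\sigma(T-t)}+\int_t^Te^{-\sigma(s-t)}\omega(s)ds,\qquad M_p=E_p(\cdot,0)m(0)+K_pm .
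\end{equation}
Let $x=M_p-m$, $v=c^2(A_pm-Z_pm)$ and $y_p=bx+v+\nu_2m$. Then $x(0)=v(T)=0$, and differentiation gives
\begin{gather*}
x'=\omega-y_p,\qquad v'=bv-c^2A\omega,\\
y_p'=\Big(\frac{b'}b-b\Big)y_p+(d-\nu_2)\omega+\Big(b-\frac{b'}b\Big)v+\nu_2\Big(\sigma-\frac{b'}b\Big)m .
\end{gather*}
If $\omega\ge0$ and $\lambda\ge0$, we find in turn $m\ge0$, $v\ge0$, $y_p(0)\ge0$ and $y_p\ge0$. Thus the linear map $\mathcal K(\omega,\lambda):=\int y_p\,d\mu$ is positive.

Suppose next that $\lambda=0$, $\omega\ge0$ and $\omega\ne0$. Let $\varphi''=B^2\varphi$ with $\varphi(0)=0$ and $\varphi'(0)=1$, and put $\psi=\varphi'+d\varphi>0$. By \eqref{eq:MY}, $(\psi M_p-\varphi Y)'=(g\psi+c^2q\varphi)m$. Hence
\[
(\psi+c^2\gamma\varphi)(T)\,M_p(T)=m(0)+\int_0^T(g\psi+c^2q\varphi)m\,dt>0 .
\]
Since $\int_0^T(\omega-y_p)=x(T)=M_p(T)$, we conclude that $\int_0^T\mathcal K(\omega,0)<\int_0^T\omega$.

Now let $m=K_\mu m$, with the sign chosen so that $\lambda:=m(T)\ge0$, and put $\omega:=\sigma m-m'$. The $\mu$-average of $x$ vanishes, so $\omega=\mathcal K(\omega,\lambda)$. Positivity gives $\omega^-\le\mathcal K(\omega^-,0)$, and the strict inequality above forces $\omega^-=0$. Then \eqref{eq:back} and $m(0)=0$ imply $m=0$.

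(c) Here \eqref{eq:MY} holds with $M=m$ and $Y(T)=0$. Thus $(e^{-gt}mY)'=e^{-gt}(Y^2+\nu_2c^2Am^2)$, and integration over $[0,T]$ gives $m=0$.
\end{proof}

The constant in condition (a) is optimal, as the next result shows. Its proof is in the appendix.

\begin{proposition}\label{prop:example}
For every $k>2$ there are model parameters and a law $\mu$ with three atoms for which $T_*<\infty$. Moreover, for every $\Lambda_0>1$ there is such an example with $\sigma\le\Lambda_0\sqrt{d_p^2+c^2q}$ for all three types.
\end{proposition}

\section{Approximate Nash Equilibrium}\label{sec:nash}

In this section, we return to the $n$-neuron game and construct equilibria of every order.

Append the coordinate $x_0=1$ to the state. For $f\in\R^{n+1}$, put $\av f(x):=f_0x_0+\frac1n\sum_{j=1}^nf_jx_j$. With $\mathbf 1:=(0,1,\dots,1)$ and $\mathbf e_0:=(1,0,\dots,0)$ we have $\av{\mathbf 1}=\bar x$ and $\av{\mathbf e_0}=x_0$. A \emph{feedback array} $w=(G,H)$ consists of continuous functions $G_i(t)\in\R$ and $H_i(t)\in\R^{n+1}$. We identify it with the affine profile
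\begin{equation}\label{eq:w}
\theta^i(t,x)=-c_iw_i(t,x)-\frac\rho2(x_i-\bar x),\qquad w_i(t,x):=G_i(t)x_i+\av{H_i(t)}(x).
\end{equation}
The norm $\|\cdot\|$ of an array is the supremum of the moduli of its entries over all indices and times. A sequence of arrays $(w^n)$, one for each $n$, is \emph{bounded} if $\sup_n\|w^n\|<\infty$. This is the mean field scaling, in which each neuron gives weight $O(1/n)$ to every other neuron.

Define $D_j^w$ and a linear map $\mathsf L^w$ on $\R^{n+1}$ by
\[
D_j^w(t,x):=-d_jx_j+g_j\bar x+hx_0-c_j^2w_j(t,x),\qquad\av{\mathsf L^wf}:=\frac1n\sum_{j=1}^nf_jD_j^w .
\]
Then $|\mathsf L^wf|_\infty\le C(1+\|w\|)|f|_\infty$. Let $Q^w$ solve the linear system
\begin{equation}\label{eq:Q}
Q_i'=b_iQ_i-\mathsf L^wQ_i-(g_iA_i-q)\mathbf 1-hA_i\mathbf e_0,\qquad Q_i(T)=-\gamma\mathbf 1 .
\end{equation}
Our leading term is $w^{(0)}:=(A,Q)$, where $Q$ solves the Riccati system obtained by putting $w=(A,Q)$ in \eqref{eq:Q}. Its existence is part of the main result.

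\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. Suppose that $T<T_*$, which allows every $T>0$ in the cases of Theorem \ref{thm:global}. Then there are constants $C$ and $n_0$ such that, for each $n\ge n_0$, there exist feedback arrays $w^{(0)},w^{(1)},\dots$ with $\|w^{(r)}\|\le C^{r+1}$ and the following properties.
\begin{itemize}
\item[\rm(i)] For every $r\ge0$, the array $w^{[r]}:=\sum_{j=0}^rn^{-j}w^{(j)}$ is a perfect $\epsilon_n$-Nash equilibrium with
\[
\epsilon_n=(C/n)^{2r+2}.
\]
\item[\rm(ii)] The series $w^*:=\sum_{j\ge0}n^{-j}w^{(j)}$ converges, $\|w^*\|\le C$, and $w^*$ defines the unique affine profile that is a perfect $0$-Nash equilibrium.
\item[\rm(iii)] Under $w^*$, $\sup_{t\le T}\E|\bar U_t-m^*(t)|^2\le C(n^{-1}+\cW_n^2)$, where $m^*$ is the unique MFE.
\end{itemize}
Conversely, if $T\ge T_*$ and $(w^n)$ is a bounded sequence of perfect $\epsilon_n$-Nash equilibria, then $\liminf_n\epsilon_n>0$.
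\end{theorem}

The corrections $w^{(r)}$, $r\ge1$, are computed successively from linear ODEs. For decentralized strategies we have the following result, valid on every horizon.

\begin{theorem}\label{thm:dec}
Let Assumption \ref{ass} hold, let $T>0$ and $m\in\mathcal C_T$, and let neuron $i$ use the feedback $\theta^{m,p_i}(t,x_i)$ of \eqref{eq:br}.
\begin{itemize}
\item[\rm(i)] If $m$ is an MFE, this profile is a $C(n^{-1}+\cW_n^2)$-Nash equilibrium.
\item[\rm(ii)] If $m$ is not an MFE, then $\liminf_n\min_i\cE_i(0,(u_j)_{j\le n})>0$.
\end{itemize}
If no MFE exists, every bounded sequence of $\epsilon_n$-Nash equilibria has $\liminf_n\epsilon_n>0$.
\end{theorem}

The proofs use two lemmas, which are proved in the appendix. A \emph{value array} $F=(P,Q,R,S)$, with $R_{ijl}=R_{ilj}$, represents the quadratic functions
\begin{equation}\label{eq:F}
F_i(x)=P_ix_i^2+2x_i\av{Q_i}(x)+\sum_{j,l=0}^n\omega_j\omega_lR_{ijl}x_jx_l+\frac1n\sum_{j=1}^nS_{ij}x_j^2,
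\end{equation}
where $\omega_0=1$ and $\omega_j=1/n$ for $j\ge1$. The array $F^\circ:=(1,-\mathbf 1,\mathbf 1\otimes\mathbf 1,0)$ represents $(x_i-\bar x)^2$. Let $\mathcal L^w$ be the generator of \eqref{eq:dyn} under \eqref{eq:w}. We call a polynomial map of complex arrays \emph{uniform} if it is bounded and Lipschitz on each ball, with constants independent of $n$.

\begin{lemma}\label{lem:closure}
There are uniform polynomial maps $(\eps,F)\mapsto\Pi_\eps F$ and $(\eps,F,w)\mapsto\mathcal G_\eps(F,w)$ with real coefficients, taking values in feedback arrays and value arrays respectively, such that for $\eps=1/n$,
\[
(\Pi_\eps F)_i=\tfrac12\partial_iF_i,\qquad\mathcal G_\eps(F,w)_i=\mathcal L^wF_i+q(x_i-\bar x)^2+c_i^2w_i^2-c_i^2\big((\Pi_\eps F)_i-w_i\big)^2 .
\]
For $\eps=0$ we have $\Pi_0F=(P,Q)$, and the equation
\begin{equation}\label{eq:G}
-F'=\mathcal G_\eps(F,w),\qquad F(T)=\gamma F^\circ,
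\end{equation}
reduces to $P=A$, $S=0$, equation \eqref{eq:Q} for $Q$, and a linear equation for $R$ whose coefficients are bounded in terms of $\|w\|$ and $\|Q\|$.
\end{lemma}

We will use a standard consequence of Gronwall's lemma and holomorphic dependence on parameters.
\begin{itemize}
\item[(P)] Suppose an ODE with a uniform polynomial field in $(\eps,F)$ has, at $\eps=0$, a solution $F^0$ on $[0,T]$ that is bounded independently of $n$. Then there are $\eps_0,C>0$ independent of $n$ such that, for complex $|\eps|\le\eps_0$, the solution $F^\eps$ with the same terminal value exists on $[0,T]$, is holomorphic in $\eps$, and satisfies $\|F^\eps-F^0\|\le C|\eps|$.
\end{itemize}

By the \emph{flow of $w$} we mean a solution of $X_0'=0$, $X_j'=D_j^w(t,X)$. Along it, $\av{Q_i}(X)'=\av{Q_i'+\mathsf L^wQ_i}(X)$. Comparing \eqref{eq:Q} with \eqref{eq:zeta}, we get
\begin{equation}\label{eq:key}
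-\av{Q_i^w}(X)=\zeta_i[\bar X]\quad\text{if }X_0=1,\qquad-\av{Q_i^w}(X)=Z_i\bar X\quad\text{if }X_0=0 .
\end{equation}

\begin{lemma}\label{lem:gain}
For every $L$ there are $n_L$ and $C$ such that the following holds for $n\ge n_L$ and $\|w\|,\|\tilde w\|\le L$. Let $U$ and $X$ be the state and the flow under $w$, started from $(t,x)$.
\begin{itemize}
\item[\rm(i)] Equation \eqref{eq:G} with $\eps=1/n$ has a solution $F$ on $[0,T]$. The array $\mathcal B(w):=\Pi_{1/n}F$ satisfies $\|\mathcal B(w)-(A,Q^w)\|\le C/n$ and $\|\mathcal B(w)-\mathcal B(\tilde w)\|\le C\|w-\tilde w\|$, and
\begin{equation}\label{eq:gain}
\cE_i(t,x;w)=c_i^2\,\E\int_t^T\big|(\mathcal B(w)-w)_i(s,U_s)\big|^2ds\le C\|\mathcal B(w)-w\|^2(1+|x|_\infty^2).
\end{equation}
\item[\rm(ii)] If $|x|_\infty\le L$, then $\E|\av f(U_s)-\av f(X(s))|^2\le C|f|_\infty^2/n$ for all $f$ and $s\in[t,T]$.
\item[\rm(iii)] If $|x|_\infty\le L$ and $e_i:=w_i(\cdot,X)-A_iX_i+\zeta_i[\bar X]$, then $\sqrt{\cE_i(t,x;w)}\ge c_i\|e_i\|_{L^2(t,T)}-C/n$. If in addition $G=A$, then $\sqrt{\cE_i(t,x;w)}\le c_i\|e_i\|_{L^2(t,T)}+C/\sqrt n$.
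\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the leading term.} Let $T<T_*$. After rescaling time, $I-K_\mu$ is norm-continuous and invertible for horizons in $[0,T]$. By \eqref{eq:lip}, $\|(I-K_{\mu_n})^{-1}\|\le C$ on all these horizons when $n$ is large. The model is time-homogeneous, so this bound applies on every interval $[t,T]$.

Suppose that $w^{(0)}=(A,Q)$ exists on $[t,T]$, and fix $j\ge1$. Start its flow at time $t$ with $X_j=n$ and all other coordinates, including $X_0$, equal to zero. By \eqref{eq:key}, $X_l'=-b_lX_l+c_l^2Z_l\bar X+g_l\bar X$ for all $l\ge1$. Averaging the solutions gives
\[
\bar X=E_j(\cdot,t)+K_{\mu_n}\bar X\quad\text{on }[t,T].
\]
Hence $\|\bar X\|_\infty\le C$ and $|Q_{ij}(t)|=|Z_i\bar X(t)|\le C$. Starting instead from $\mathbf e_0$ gives $\bar X=\Phi_{\mu_n}^0(\bar X)$ and $|Q_{i0}(t)|=|\zeta_i[\bar X](t)|\le C$. These bounds rule out blow-up, so $w^{(0)}$ exists on $[0,T]$ and $\|w^{(0)}\|\le C$.

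\emph{Step 2: the series.} Consider
\begin{equation}\label{eq:nash}
-F'=\mathcal G_\eps(F,\Pi_\eps F),\qquad F(T)=\gamma F^\circ .
\end{equation}
By Step 1 and Lemma \ref{lem:closure}, its solution at $\eps=0$ is bounded independently of $n$. By (P), $\Pi_\eps F^\eps$ is holomorphic and uniformly bounded for $|\eps|\le\eps_0$. Let $w^{(r)}$ be its Taylor coefficients. They are real, and for $r\ge1$ they are determined by the linear equations obtained by differentiating \eqref{eq:nash} in $\eps$ at $0$. Cauchy's inequalities give $\|w^{(r)}\|\le C\eps_0^{-r}$. For $n\ge2/\eps_0$ it follows that
\[
w^*=\Pi_{1/n}F^{1/n},\qquad\|w^*\|+\|w^{[r]}\|\le C,\qquad\|w^{[r]}-w^*\|\le C(n\eps_0)^{-r-1},
\]
with $C$ independent of $r$.

\emph{Step 3: proof of} (i) \emph{and} (ii). The array $F^{1/n}$ solves \eqref{eq:G} with $w=w^*$. Thus $\mathcal B(w^*)=w^*$, and all gains vanish by \eqref{eq:gain}. Moreover,
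\[
\|\mathcal B(w^{[r]})-w^{[r]}\|\le\|\mathcal B(w^{[r]})-\mathcal B(w^*)\|+\|w^*-w^{[r]}\|\le C(n\eps_0)^{-r-1}.
\]
After enlarging $C$, \eqref{eq:gain} gives (i).

For uniqueness, let $\boldsymbol\theta$ be an affine perfect $0$-Nash equilibrium. The costs $V^i=J_i(\cdot,\cdot;\boldsymbol\theta)$ are quadratic in $x$ and $C^1$ in $t$, and they solve the linear backward equations of this profile. Let neuron $i$ use a constant control on $[t,t+\tau]$ and return to $\theta^i$ afterwards. Letting $\tau\downarrow0$ shows that $\theta^i(t,x)$ minimizes $\theta^2+\theta(\rho(x_i-\bar x)+c_i\partial_iV^i)$. Substituting this minimizer, we see that the coefficients of $(V^i)_{i\le n}$ solve a fixed polynomial ODE with given terminal value. They are therefore unique, and so is $\boldsymbol\theta$.

\emph{Step 4: proof of} (iii). Let $X$ be the flow of $w^{(0)}$ from $(u_j)_{j\le n}$. By \eqref{eq:key}, $\bar X=\Phi_{\mu_n}(\bar X)$. Therefore $(I-K_{\mu_n})(\bar X-m^*)=\Phi_{\mu_n}(m^*)-\Phi_\mu(m^*)$, and $\|\bar X-m^*\|_\infty\le C\cW_n$. The flow of $w^*$ differs from $X$ by at most $C/n$ in every coordinate. Lemma \ref{lem:gain}(ii) with $f=\mathbf 1$ now gives (iii).

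\emph{Step 5: the converse.} Let $T\ge T_*$. We start the game at time $T-T_*$ and shift time, so that the horizon is $T_*$. By Proposition \ref{prop:fred}, there is $\xi\in C(\cO)$ with $\eta:=\inf_m\|m-\Phi_\mu^\xi(m)\|_\infty>0$. Let $X$ be the flow of $w^n$ from $x_j=\xi(p_j)$. It is bounded independently of $n$, and
\[
X_j'=-b_jX_j+c_j^2\zeta_j[\bar X]+g_j\bar X+h-c_j^2e_j .
\]
Comparison with \eqref{eq:M} gives $\|\bar X-\Phi_{\mu_n}^\xi(\bar X)\|_\infty\le C\max_j\|e_j\|_{L^2}$. Also, $\Phi_{\mu_n}^\xi\to\Phi_\mu^\xi$ uniformly on bounded sets. By Lemma \ref{lem:gain}(iii),
\[
\eta\le C\max_j\sqrt{\cE_j(0,x;w^n)}+o(1).
\]
Since $|x|_\infty\le\|\xi\|_\infty$, this proves $\liminf_n\epsilon_n>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
The profile has the form \eqref{eq:w} with $w_i=A_ix_i-\zeta_i[m]+\frac\rho{2c_i}(\bar x-m)$. These arrays are bounded and have $G=A$. Let $X$ be the flow from $(u_j)_{j\le n}$ and put $\Delta_n:=\bar X-m$. Then
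\[
e_i=Z_i\Delta_n+\frac\rho{2c_i}\Delta_n,\qquad X_j'=-b_jX_j+c_j^2\zeta_j[m]+g_jm+h+(a_j+k\nu_1)\Delta_n .
\]
Consequently $\Delta_n$ solves the Volterra equation
\begin{equation}\label{eq:volterra}
\Delta_n(t)=\Phi_{\mu_n}(m)(t)-m(t)+\int_0^t\Big(\int_\cO(a+k\nu_1)E_p(t,s)\mu_n(dp)\Big)\Delta_n(s)ds .
\end{equation}
If $m$ is an MFE, then \eqref{eq:lip} and Gronwall's lemma give $\|\Delta_n\|_\infty\le C\cW_n$. Lemma \ref{lem:gain}(iii) yields (i).

Otherwise, $\Delta_n$ converges uniformly to the solution $\Delta\ne0$ of \eqref{eq:volterra} with $\mu$ in place of $\mu_n$. Suppose that $Z_p\Delta+\frac\rho{2c}\Delta=0$ for some $p$. Evaluating at $T$ gives $\Delta(T)=0$. Then $Z_p\Delta$ solves a homogeneous linear ODE with zero terminal value, so $\Delta=0$, a contradiction. By compactness, $\min_p\|Z_p\Delta+\frac\rho{2c}\Delta\|_{L^2}>0$, and Lemma \ref{lem:gain}(iii) gives (ii).

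If there is no MFE, then $\inf_m\|m-\Phi_\mu(m)\|_\infty>0$, because $I-K_\mu$ has closed range. The argument of Step 5 then applies on $[0,T]$ with $\xi(p)=u$.
\end{proof}

\begin{remark}\label{rem:source}
Take $\nu_0=1$, so that $h$ equals the constant $\ell$ used in the limiting equations of \cite{BYW24}. The strategies in their Theorem 4.1 are \eqref{eq:br} with $m=\int m^{(p)}\mu(dp)$, where $m^{(p)}$ is the MFE for $\delta_p$. If $(a,c)$ is constant, this flow is the MFE for $\mu$ by linearity. In general it is not. Take two equally likely types with the same $c$ and with $\mathrm{Cov}_\mu(a,u)\ne0$. As $T\downarrow0$, equations \eqref{eq:A}, \eqref{eq:zeta} and \eqref{eq:M} give
\[
m'(0)=\kappa m(0)+h+O(T),\qquad\Phi_\mu(m)'(0)=\kappa m(0)+h-\mathrm{Cov}_\mu(a,u)+O(T).
\]
For small $T$, Theorem \ref{thm:dec}(ii) shows that the Nash error of those strategies does not tend to zero.
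\end{remark}

\begin{remark}
The conditions of Theorem \ref{thm:global} are sufficient, and we do not claim that they are necessary for a given population. In particular, we leave open whether $T_*=\infty$ for all populations when $2-\nu_2/\nu_1<k\le2$.
\end{remark}

\appendix
\section{Proofs of Auxiliary Results}\label{sec:app}

This appendix contains the proofs of Proposition \ref{prop:example} and Lemmas \ref{lem:closure} and \ref{lem:gain}.

\begin{proof}[Proof of Proposition \ref{prop:example}]
We take $\nu_1=1$, so that $\kappa=k-1>1$. Fix $1<d_1<d_2<s<\kappa$ and $d_3=2$, and put $g_j=d_j+\kappa$. The numbers $v_j:=g_j/(d_j+s)$ satisfy $v_1>v_2>1$, so $\lambda:=2/(v_1+v_2)\in(0,1)$.

\emph{Step 1: a limiting system.} Consider
\begin{equation}\label{eq:limit}
M_j'=-d_jM_j+g_j\lambda\frac{M_1+M_2}2+1_{\{j=2\}}e^{d_2t},\qquad M_j(0)=0,\qquad j=1,2 .
\end{equation}
The matrix of this system has positive off-diagonal entries and the positive eigenvector $(v_1,v_2)$, with eigenvalue $s>d_2$. By the Perron--Frobenius theorem, $e^{-st}(M_1,M_2)(t)$ tends to a positive multiple of $(v_1,v_2)$. Hence
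\[
\Theta(T):=\tfrac12e^{-d_2T}(M_1-M_2)(T)
\]
vanishes at $0$ and tends to $+\infty$. Fix $0<T_0<T_1$ with $\Theta(T_0)<1<\Theta(T_1)$. All estimates below are uniform in $T\in[T_0,T_1]$.

\emph{Step 2: the parameters.} For small $\eta>0$, take
\[
\nu=\eta^{-1}\delta_\eta,\quad\gamma=1,\quad q=\eta^2,\quad\rho=\eta^4,\quad(c_1,c_2,c_3)=(\eta,1,\eta^{-4}),\quad a_j=d_j-1-\frac{\rho c_j}2>0 .
\]
Then $\nu_1=1$ and $\nu_2=\eta$. For type 3, put $W:=\nu_2c_3^2A_3=\eta(b-d_3)$ and $W_\infty:=\eta(b_+-d_3)\asymp\eta^{-2}$. By \eqref{eq:b}, $W\ge W_\infty$ and
\[
\int_0^T(W-W_\infty)=\eta\log\frac{b(T)-b_-}{b(0)-b_-}\le C\eta\log\frac1\eta .
\]
Define $\pi$ by $L:=\pi c_3^2q=\lambda W_\infty/(1-\lambda)$, and put $\Gamma:=\pi c_3^2$. Then $\pi\asymp\eta^4$, $L\asymp\eta^{-2}$ and $\Gamma\asymp\eta^{-4}$. Give the three types the masses $\pi/2$, $\pi/2$ and $1-\pi$.

\emph{Step 3: eliminating type 3.} Let $\mathcal H:=\{f\in H^1(0,T):f(0)=0\}$. We claim that, for $f\in\mathcal H$ and small $\eta$, the equation $m=(1-\pi)K_3m+\pi f$ has a unique solution $m=\mathcal Sf\in\mathcal H$, and that
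\begin{equation}\label{eq:S}
\|\mathcal Sf-\lambda f\|_{L^2}+|\mathcal Sf(T)-f(T)|\le C\eta^{1/2}\|f\|_{\mathcal H}.
\end{equation}
Write $m=(1-\pi)M+\pi f$, so that $M-m=\pi(M-f)$. Eliminating $Y$ from \eqref{eq:MY}, we find that $M=K_3m$ is equivalent to
\begin{equation}\label{eq:weak}
\mathfrak a(M,\varphi)=L\int_0^Tf\varphi+\Gamma f(T)\varphi(T)+\mathfrak r(\varphi)\qquad\text{for all }\varphi\in\mathcal H,
\end{equation}
where
\begin{align*}
\mathfrak a(M,\varphi)&:=\int_0^T\big(M'\varphi'+(L+W)M\varphi\big)+\Gamma M(T)\varphi(T),\\
\mathfrak r(\varphi)&:=\int_0^T(g_3d_3m-g_3m'-d_3^2M)\varphi+(g_3m-d_3M)(T)\varphi(T).
\end{align*}
Let $\|\varphi\|_{\mathfrak a}^2:=\mathfrak a(\varphi,\varphi)$. Using $\|\varphi\|_\infty^2\le2\|\varphi\|_{L^2}\|\varphi'\|_{L^2}$, we have
\begin{equation}\label{eq:norms}
\|\varphi\|_{\mathcal H}+\eta^{-1}\|\varphi\|_{L^2}+\eta^{-1/2}\|\varphi\|_\infty+\eta^{-2}|\varphi(T)|\le C\|\varphi\|_{\mathfrak a}.
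\end{equation}
In particular, $|\mathfrak r(\varphi)|\le C\eta^{1/2}(\|M\|_{\mathcal H}+\|f\|_{\mathcal H})\|\varphi\|_{\mathfrak a}$. The Lax--Milgram lemma gives a unique solution of \eqref{eq:weak} for small $\eta$.

Put $\chi(t):=(1-(T-t)/\eta)^+$ and $\tilde f:=\lambda f+(1-\lambda)f(T)\chi$. Then $\tilde f(T)=f(T)$, $\|\tilde f\|_{\mathcal H}\le C\eta^{-1/2}\|f\|_{\mathcal H}$ and $\|\chi\|_{L^2}\le\eta^{1/2}$. Since $\lambda(L+W_\infty)=L$, testing \eqref{eq:weak} with $\varphi=M-\tilde f$ gives
\[
\|\varphi\|_{\mathfrak a}^2=-\int_0^T\tilde f'\varphi'-\int_0^T\big((W-W_\infty)\tilde f+W_\infty f(T)\chi\big)\varphi+\mathfrak r(\varphi)\le C\eta^{-1/2}\|f\|_{\mathcal H}\|\varphi\|_{\mathfrak a}+C\eta^{1/2}\|\varphi\|_{\mathfrak a}^2 .
\]
Thus $\|\varphi\|_{\mathfrak a}\le C\eta^{-1/2}\|f\|_{\mathcal H}$, and \eqref{eq:S} follows from \eqref{eq:norms} and $\pi\asymp\eta^4$.

\emph{Step 4: a resonant horizon.} Consider \eqref{eq:MY} for types 1 and 2, with $M_j(0)=0$ and $m=\mathcal S(\frac{M_1+M_2}2)$, but replace the terminal condition of type 2 by $Y_2(T)=e^{d_2T}$. Since $A_1,A_2\le1$, the backward equations give
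\[
\|Y_1\|_\infty+\|Y_2-e^{d_2t}\|_\infty\le C\eta\big(\|M_1\|_{\mathcal H}+\|M_2\|_{\mathcal H}\big).
\]
By this bound and \eqref{eq:S}, the equations for $(M_1,M_2)$ differ from \eqref{eq:limit} by a linear operator $\mathcal H^2\to(L^2)^2$ of norm $O(\eta^{1/2})$. For small $\eta$ they have a unique solution, which converges in $\mathcal H^2$ to that of \eqref{eq:limit}. Using \eqref{eq:S} again,
\[
\Theta_\eta(T):=e^{-d_2T}\big(m(T)-M_2(T)\big)\longrightarrow\Theta(T)\qquad\text{as }\eta\downarrow0 .
\]
For fixed $\eta$, the three pairs $(M_j,Y_j)$ solve a uniquely solvable linear two-point boundary value problem whose data are continuous in $T$. So $\Theta_\eta$ is continuous, and for small $\eta$ it equals $1$ at some $T\in(T_0,T_1)$. At this horizon the original terminal condition of type 2 holds, and hence $m=K_\mu m$. Also $m\ne0$, because $Y_2(T)\ne0$.

Finally, $\sigma=k-1+\eta$ and $d_j>1$. Taking $k\in(2,1+\Lambda_0)$ and $\eta$ small proves the last assertion.
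\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:closure}]
We compute at $\eps=1/n$. In the resulting formulas for the coefficients we then regard each displayed $\eps$ as a free parameter, keeping all averages $\frac1n\sum_j$ as they are. The formulas involve only a fixed number of sums, products, averages and restrictions to diagonals, so they define uniform polynomial maps.

Differentiating \eqref{eq:F} gives
\[
\Pi_\eps F=\big(P_i+\eps(Q_{ii}+S_{ii}),\ Q_i+\eps R_{ii\cdot}\big)_{i\le n}.
\]
Three kinds of expression have the form \eqref{eq:F}:
\begin{itemize}
\item a product $(G_ix_i+\av{H_i})(\tilde G_ix_i+\av{\tilde H_i})$, which we expand into $P$, $Q$ and $R$;
\item a quadratic polynomial in $x_i$, which we assign to $P_i$, $Q_{i0}$ and $R_{i00}$;
\item an average over $l$ of quadratic polynomials in $x_l$, which we assign to $S_{il}$, $R_{il0}=R_{i0l}$ and $R_{i00}$.
\end{itemize}
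It remains to treat $\mathcal L^wF_i$.

After compensating the jumps, the drift of $U^j$ is
\begin{equation}\label{eq:drift}
D_j^w-\eps(k\nu_1x_j+h)=-\hat b_jx_j+\av{\hat H_j},
\end{equation}
where $\hat b_j=d_j+c_j^2G_j+\eps k\nu_1$ and $\hat H_j=g_j\mathbf 1+(1-\eps)h\mathbf e_0-c_j^2H_j$. The corresponding first-order operator $\mathcal D$ satisfies
\begin{gather*}
\mathcal Dx_i=-\hat b_ix_i+\av{\hat H_i},\qquad\mathcal D\av f=-\frac1n\sum_j\hat b_jf_jx_j+\Big\langle\frac1n\sum_jf_j\hat H_j\Big\rangle,\\
\mathcal D\Big(\frac1n\sum_jS_{ij}x_j^2\Big)=-\frac2n\sum_j\hat b_jS_{ij}x_j^2+\frac2n\sum_jS_{ij}x_j\av{\hat H_j}.
\end{gather*}
We assign the last sum to $R$. By the Leibniz rule, $\mathcal DF_i$ has the form \eqref{eq:F}.

Put $\phi_l:=kzx_l+\ell$ and $\psi_l:=zx_l+\eps\phi_l$. A spike of neuron $l$ with mark $z$ changes $x_j$ by $\eps\phi_l-\delta_{jl}\psi_l$. For $j,l\ge1$, let
\[
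\mathsf h_{jl}:=\tfrac12\partial_j\partial_lF_i=P_i\delta_{ij}\delta_{il}+\eps(\delta_{ij}Q_{il}+\delta_{il}Q_{ij})+\eps^2R_{ijl}+\eps\delta_{jl}S_{ij}.
\]
Then
\begin{equation}\label{eq:second}
\mathcal L^wF_i-\mathcal DF_i=\sum_{l=1}^n\int_0^1\Big(\eps^2\phi_l^2\sum_{j,j'}\mathsf h_{jj'}-2\eps\phi_l\psi_l\sum_j\mathsf h_{jl}+\psi_l^2\mathsf h_{ll}\Big)\nu(dz).
\end{equation}
With $\bullet$ denoting an index averaged over $1,\dots,n$, we have
\begin{align*}
\textstyle\sum_{j,j'}\mathsf h_{jj'}&=P_i+2Q_{i\bullet}+R_{i\bullet\bullet}+S_{i\bullet},\\
\textstyle\sum_j\mathsf h_{jl}&=\delta_{il}(P_i+Q_{i\bullet})+\eps(Q_{il}+R_{i\bullet l}+S_{il}),\\
\mathsf h_{ll}&=\delta_{il}(P_i+2\eps Q_{ii})+\eps S_{il}+\eps^2R_{ill}.
\end{align*}
In \eqref{eq:second}, the terms containing $\delta_{il}$ give quadratic polynomials in $x_i$. Every other term carries a factor $\eps$, and we use one such factor to turn the sum over $l$ into an average. So \eqref{eq:second} has the form \eqref{eq:F}. The only terms left without a factor $\eps$ are $\nu_2P_ix_i^2$ and $\frac{\nu_2}n\sum_lS_{il}x_l^2$.

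This defines $\mathcal G_\eps$. At $\eps=0$, its $P$-component is
\[
(\nu_2-2\hat b_i)P_i+q+c_i^2G_i^2-c_i^2(P_i-G_i)^2=(\nu_2-2d_i)P_i+q-c_i^2P_i^2,
\]
so $P=A$. Its $Q$-component is
\begin{multline*}
P_i\hat H_i-\hat b_iQ_i+\mathsf L^wQ_i-q\mathbf 1+c_i^2G_iH_i-c_i^2(P_i-G_i)(Q_i-H_i)\\
=-(d_i+c_i^2P_i)Q_i+\mathsf L^wQ_i+(g_iP_i-q)\mathbf 1+hP_i\mathbf e_0,
\end{multline*}
which gives \eqref{eq:Q}. Its $S$-component is $(\nu_2-2\hat b_j)S_{ij}$, so $S=0$. Since $\Pi_0F$ does not involve $R$, the $R$-component is affine in $R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
(i) For given $w$ and $\eps=0$, the equations for $Q$ and $R$ are linear, so their solutions are bounded in terms of $L$. Property (P) gives the solution at $\eps=1/n$ and the first estimate. Gronwall's lemma gives the Lipschitz estimate.

Let neuron $i$ use $\theta\in\mathcal A$, with resulting state $\tilde U$, and put $\alpha=\theta+\frac\rho2(x_i-\bar x)$ at $x=\tilde U_s$. Its running cost is $\alpha^2+q(x_i-\bar x)^2$, and the generator is $\mathcal L^w+c_i(\alpha+c_iw_i)\partial_i$. By Lemma \ref{lem:closure} and It\^o's formula,
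\[
J_i(t,x;\theta,\boldsymbol\theta^{-i})=F_i(t,x)+\E\int_t^T\big|\alpha_s+c_i\mathcal B(w)_i(s,\tilde U_s)\big|^2ds .
\]
The compensated integrals are martingales because $\nu$ is finite, $F_i$ is quadratic and $\tilde U$ is square-integrable. The feedback $\alpha=-c_i\mathcal B(w)_i$ is admissible, so the infimum is $F_i(t,x)$. Taking $\alpha=-c_iw_i$ gives the equality in \eqref{eq:gain}. Finally, $\mathcal L^wx_j^2\le C(1+x_j^2+\frac1n\sum_lx_l^2)$. Gronwall's lemma yields $\max_j\E|U_s^j|^2\le C(1+|x|_\infty^2)$, and the inequality in \eqref{eq:gain} follows.

(ii) Let $f(\tau)$ solve $f'=-\mathsf L^wf$ on $[t,s]$ with terminal value $f$. Then $|f(\tau)|_\infty\le C|f|_\infty$, and $\av{f(\tau)}(X(\tau))$ is constant. The process $\av{f(\tau)}(U_\tau)$ has the same initial value. By \eqref{eq:drift}, its drift is at most $C|f|_\infty/n$ in $L^2$. Its jump at a spike of neuron $l$ is at most $C|f|_\infty(1+|U_{\tau-}^l|)/n$. Its martingale part therefore has variance at most $C|f|_\infty^2/n$, which proves (ii).

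(iii) By (i), $(w-\mathcal B(w))_i(s,U_s)$ differs in $L^2$ by at most $C/n$ from $\Psi_i(s,U_s)$, where
\[
\Psi_i(s,x):=(G_i-A_i)x_i+\av{H_i-Q_i^w}(x).
\]
By \eqref{eq:key}, $\Psi_i(s,X(s))=e_i(s)$. Equation \eqref{eq:drift} and Gronwall's lemma give $|\E U_s-X(s)|_\infty\le C/n$. Since $\Psi_i$ is affine, Jensen's inequality and \eqref{eq:gain} give the lower bound. If $G=A$, the upper bound follows from (ii) with $f=H_i(s)-Q_i^w(s)$.
\end{proof}

\end{document}
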